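# A Short Proof of the PAC-Bayesian Bounds for Shallow Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Biggs and Guedj bounded the risk of deterministic networks having one hidden layer of "erf" or GELU units. We prove their bounds from first principles, with the same constants and for every sample size. The published route passes through Stirling's formula, a Beta integral and a numerical check of small samples. We replace all three by an induction that uses only the concavity of the logarithm. The network is then handled by one likelihood ratio and one binomial count.

## 1. Introduction

Few generalisation bounds are informative for a deterministic neural network trained by stochastic gradient descent. Those of Biggs and Guedj (2022a) are an exception, giving non-vacuous guarantees for shallow networks on MNIST and Fashion-MNIST. Since these guarantees are evaluated numerically, their constants matter, and it is useful to have a proof in which each constant can be checked on the spot.

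The existing proof is spread over three papers. Biggs and Guedj write the network as a majority vote under a Gaussian mixture and quote the PAC-Bayes-kl inequality, which does all of the statistical work. Maurer (2004) proves that inequality for samples of size at least eight, and Germain et al. (2015) settle the remaining sizes by computation. We give one short argument in place of this chain.

**Setting.** Inputs lie in $\mathcal X\subset\mathbb R^d\setminus\{0\}$. For binary labels $y\in\{+1,-1\}$, a real-valued predictor has loss $\ell(f(x),y)=\mathbf 1\{yf(x)\le0\}$. For labels $y\in[D]$, an $\mathbb R^D$-valued predictor has loss $\mathbf 1\{\arg\max f(x)\ne y\}$, with ties broken by a fixed rule. The risk $L(f)$ is the mean loss under the data distribution $\mathcal D$, and $\hat L(f)$ is the mean loss on a sample $S\sim\mathcal D^m$. We fix $\mathcal D$, $m\ge1$ and $\delta\in(0,1)$ throughout.

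**Overview of our contributions.** We prove the main theorem of Biggs and Guedj (2022a), which concerns binary networks, and then their three multi-class bounds. There are two simplifications.

1. We do not estimate the sum that defines the PAC-Bayesian exponential moment. We show that the moment starts at no more than $2$, and that the $(n+1)$-th example multiplies it by at most $\sqrt{(n+1)/n}$. The product telescopes to exactly the required $2\sqrt m$.
2. We never form a mixture density or identify a majority vote. A sampled hidden unit keeps its index and sign, so the complexity term is the mean of an explicit log-likelihood ratio. Counting the correct units gives both the empirical term and the factor of two.

**Outline.** Section 2 reviews earlier work and states the two general facts we need. Sections 3 and 4 state the binary and multi-class bounds, numbered as in the original paper. Section 5 compares the proofs. Appendix A proves every statement, including those of Section 2.

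## 2. Background and Related Work

**PAC-Bayesian bounds.** Let $(f_z)_{z\in\mathcal Z}$ be a jointly measurable family of predictors. For a probability measure $Q$ on $\mathcal Z$, put $L(Q)=\mathbb E_{z\sim Q}L(f_z)$ and $\hat L(Q)=\mathbb E_{z\sim Q}\hat L(f_z)$. Let $\mathrm{KL}(Q,P)=\mathbb E_Q\log\frac{dQ}{dP}$, taken to be infinite if the density does not exist. With the usual conventions at $0$ and $1$, write

$$
\mathrm{kl}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b},\qquad
\mathrm{kl}^{-1}(a,c)=\sup\{b\in[0,1]:\mathrm{kl}(a,b)\le c\}.
$$

**Lemma 2.1** (Maurer, 2004; Germain et al., 2015). *Let $N_n$ count the ones among the first $n$ terms of an i.i.d. Bernoulli$(r)$ sequence, and let $M_n=\exp\big(n\,\mathrm{kl}(N_n/n,r)\big)$. Then $\mathbb E M_m\le2\sqrt m$ for every $m\ge1$.*

**Theorem 2.2** (Langford and Seeger, 2001; Maurer, 2004). *Fix a probability measure $P$ on $\mathcal Z$. With probability at least $1-\delta$, every probability measure $Q$ on $\mathcal Z$ satisfies*

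$$
L(Q)\le\mathrm{kl}^{-1}\left(\hat L(Q),\ \frac{\mathrm{KL}(Q,P)+\log\frac{2\sqrt m}{\delta}}{m}\right).
$$

The difficulty lies in the lemma. The theorem follows by the standard change of measure (see Germain et al., 2009), which we include.

**Sequential Prediction.** The moment in Lemma 2.1 is also studied in universal coding. Willems et al. (1995) show, by induction on the symbol counts, that the Krichevsky–Trofimov probability of a binary string of length $m$ is at least its maximum likelihood divided by $2\sqrt m$. Summing over strings gives the lemma. Their argument is the closest ancestor of ours, and its one-step estimates are equivalent to those in (3) below. We need no coding distribution, and we read both estimates off the classical tangent and chord (Hermite–Hadamard) bounds for the logarithm.

Our one-step growth factor is the normaliser of the last-step minimax predictor of Takimoto and Warmuth (2000). Jang et al. (2023) have already brought sequential methods to PAC-Bayes: they obtain a sharper form of Theorem 2.2 from the regret guarantee of a betting algorithm.

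**Majority Votes.** The factor of two between a vote and a random voter appears in Langford and Shawe-Taylor (2002). Drawing $T$ voters to obtain a binomial loss is due to Shawe-Taylor and Hardoon (2009) and Lacasse et al. (2010), and we use it in their way. Germain et al. (2009) treat an erf unit as the mean of a sign unit with Gaussian weights. The randomised predictors below are those of Biggs and Guedj (2022a), reparametrised in the binary case.

**Other Approaches.** Erf networks have also been analysed through margins (Biggs and Guedj, 2022b) and smoothness (Lemire Paquin et al., 2026), while Leblanc and Germain (2025) refine the factor of two for votes. These works establish different inequalities. We know of no later proof of the bounds considered here.

## 3. Binary SHEL Network

We start with two classes, where the bound needs no further assumption.

**Definition 3.1** (SHEL network; Biggs and Guedj, 2022b). Let $\beta>0$, let $U\in\mathbb R^{K\times d}$ have rows $u_1,\dots,u_K$, and let $V\in\mathbb R^{D\times K}$. The single hidden erf layer network is

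$$
F^{\mathrm{erf}}_{U,V}(x)=V\operatorname{erf}\left(\beta\frac{Ux}{\|x\|_2}\right),
$$

with erf applied to each coordinate. In the binary case $V$ is a single row $v\in\mathbb R^K$.

**Theorem 3.2.** *Fix $\beta>0$, $T\in\mathbb N^+$, vectors $u^0_1,\dots,u^0_K\in\mathbb R^d$ and a non-zero $v^0\in\mathbb R^K$. With probability at least $1-\delta$, every $U$ and every non-zero $v$ satisfy*

$$
L(F^{\mathrm{erf}}_{U,v})\le2\,\mathrm{kl}^{-1}\left(\hat L(Q^{\otimes T}),\ \frac{T\kappa+\log\frac{2\sqrt m}{\delta}}{m}\right).
$$

*Here, with $q_k=|v_k|/\|v\|_1$ and $p_k=|v^0_k|/\|v^0\|_1$,*

$$
\kappa=\sum_{k=1}^Kq_k\left(\beta^2\|u_k-u_k^0\|_2^2+\log\frac{2q_k}{p_k}\right),
$$

$$
\hat L(Q^{\otimes T})=\frac1m\sum_{(x,y)\in S}\operatorname{Bin}\left(\frac T2;\ T,\ \frac12\Big(1+\frac{yF^{\mathrm{erf}}_{U,v}(x)}{\|v\|_1}\Big)\right),
$$

*and $\operatorname{Bin}(\,\cdot\,;T,\theta)$ is the Binomial$(T,\theta)$ distribution function.*

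The vectors $v$ and $v^0$ must be non-zero for these formulas to be defined. Terms with $q_k=0$ count as zero. If $q_k>0=p_k$ for some $k$, then $\kappa=\infty$ and the bound is trivial.

## 4. Multi-class Networks

For several classes, Biggs and Guedj (2022a) pair each network $F$ with a randomised predictor $Q$. They restrict attention to parameters for which

$$
L(F)\le2L(Q),\tag{$\star$}
$$

and we keep this hypothesis. All three of their results have the conclusion

$$
L(F)\le2\,\mathrm{kl}^{-1}\left(\hat L(Q),\ \frac{\kappa+\log\frac{2\sqrt m}{\delta}}{m}\right).\tag{1}
$$

Fix $U^0\in\mathbb R^{K\times d}$, $V^0\in\mathbb R^{D\times K}$ and $\beta,\sigma_U,\sigma_V>0$. For a matrix $A$, the law $N(A,\sigma^2I)$ adds independent centred Gaussian noise of variance $\sigma^2$ to each entry. All draws below are independent, and $W_2\sim N(V,\sigma_V^2I)$.

### 4.1 SHEL Networks

**Theorem 4.1.** *Let $F=F^{\mathrm{erf}}_{U,V}$, and let $Q$ be the law of $x\mapsto W_2\operatorname{sign}(W_1x)$ with $W_1\sim N(U,\frac12\beta^{-2}I)$. With probability at least $1-\delta$, inequality (1) holds for all $U,V$ satisfying $(\star)$, with*

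$$
\kappa=\beta^2\|U-U^0\|_F^2+\frac{\|V-V^0\|_F^2}{2\sigma_V^2}.
$$

### 4.2 GELU Networks

**Definition 4.2** (GELU network). The network $F^{\mathrm{GELU}}_{U,V}$ is obtained from Definition 3.1 by replacing erf with $t\mapsto t\,\Phi(t)$, where $\Phi$ is the standard normal distribution function.

**Theorem 4.3.** *Let $F=F^{\mathrm{GELU}}_{U,V}$, and let $Q$ be the law of $x\mapsto W_2\big(\mathbf 1\{W_1x>0\}\odot W_1'x\big)$ with $W_1\sim N(U,\beta^{-2}I)$ and $W_1'\sim N(U,\sigma_U^2I)$. The indicator and the product $\odot$ act coordinate-wise. With probability at least $1-\delta$, inequality (1) holds for all $U,V$ satisfying $(\star)$, with*

$$
\kappa=\left(\beta^2+\frac1{\sigma_U^2}\right)\frac{\|U-U^0\|_F^2}{2}+\frac{\|V-V^0\|_F^2}{2\sigma_V^2}.
$$

The original statement prints $V$ for the mean of $W_1'$. The dimensions show that $U$ is intended.

### 4.3 General Form

More generally, let the $k$-th hidden unit be a real function $h^k$ indexed by a point of a space $\mathcal Z^k$. The index may be the function itself. Given probability measures $Q^k$ on these spaces under which the means below exist, and a matrix $V$ with columns $v_k$, put

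$$
F(x)=\sum_{k=1}^Kv_k\,\mathbb E_{Q^k}h^k(x).\tag{2}
$$

**Theorem 4.4.** *Fix probability measures $P^k$ on $\mathcal Z^k$. Let $F$ be as in (2), and let $Q$ be the law of $x\mapsto W_2\,(h^1(x),\dots,h^K(x))^\top$ with $h^k$ drawn according to $Q^k$. With probability at least $1-\delta$, inequality (1) holds for all $V,Q^1,\dots,Q^K$ satisfying $(\star)$, with*

$$
\kappa=\sum_{k=1}^K\mathrm{KL}(Q^k,P^k)+\frac{\|V-V^0\|_F^2}{2\sigma_V^2}.
$$

## 5. Discussion

**Differences to Biggs and Guedj (2022a).** The table compares the two proofs of Theorem 3.2, with the results quoted by the original written out.

| Part of the bound | Published route | Present proof |
|---|---|---|
| $2\sqrt m$ for $m\ge8$ | Binomial sum, two-sided Stirling estimates, comparison with a Beta integral | Induction from a tangent and a chord of $\log$ |
| $2\sqrt m$ for $m\le7$ | Numerical check | The same induction |
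| $T\kappa$ | Mixtures of $2K$ Gaussians, two uses of the chain rule, tensorisation | The mean of one log-likelihood ratio |
| Empirical term and factor $2$ | Majority-vote identity, first-order bound, separate binomial computation | One binomial count |

The randomised predictor and the change of measure are common to both. The main saving is in the first two rows. The last two are a more modest shortening of the part specific to networks.

**Uniformity in the Sample Size.** The induction shows that $M_n/(2\sqrt n)$ is a non-negative supermartingale of mean at most one, and so is its average over the prior. By Ville's inequality (Ville, 1939), such a process ever exceeds $1/\delta$ with probability at most $\delta$. Using this in place of Markov's inequality makes every bound above hold for all $m$ at once, with unchanged constants. This extension can also be deduced from Jang et al. (2023).

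**Summary.** The shallow-network bounds follow from Markov's inequality, Jensen's inequality and direct calculation. The statements are unchanged, so they give the same numerical certificates as before.

## A. Proofs

The first three proofs together establish the main theorem and use no quoted result.

***Proof of Lemma 2.1.*** If $r\in\{0,1\}$, then $M_n=1$ almost surely. Otherwise, when the first $n$ terms contain $a$ ones and $b$ zeros,

$$
M_n=\frac{a^ab^b}{n^n\,r^a(1-r)^b},\qquad\text{with }0^0=1.
$$

In particular $\mathbb EM_1=2$. Put

$$
g(j)=\frac{(j+1)^{j+1}}{e\,j^j}=\exp\int_j^{j+1}\log t\,dt .
$$

On $[j,j+1]$ the logarithm lies above its chord and below its tangent at the midpoint. Hence

$$
\sqrt{j(j+1)}\le g(j)\le j+\tfrac12\qquad(j\ge0),\tag{3}
$$

the left inequality being trivial for $j=0$.

The next term multiplies $M_n$ by $\frac{g(a)}{r\,g(n)}$ with probability $r$, and by $\frac{g(b)}{(1-r)\,g(n)}$ with probability $1-r$. Since $a+b=n$, the conditional mean of this factor is

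$$
\frac{g(a)+g(b)}{g(n)}\le\frac{n+1}{\sqrt{n(n+1)}}=\sqrt{\frac{n+1}{n}}.
$$

Thus $\mathbb EM_n/\sqrt n$ is non-increasing, and it starts at $2$. ∎

***Proof of Theorem 2.2.*** Put $\Delta(z)=m\,\mathrm{kl}(\hat L(f_z),L(f_z))$. For fixed $z$, the losses on $S$ are i.i.d. Bernoulli variables, so Lemma 2.1 gives $\mathbb E_S\mathbb E_Pe^{\Delta}\le2\sqrt m$. By Markov's inequality, $\mathbb E_Pe^\Delta\le2\sqrt m/\delta$ with probability at least $1-\delta$. This event does not involve $Q$.

On this event, take any $Q$ with $\mathrm{KL}(Q,P)<\infty$, the other case being trivial, and let $\rho=dQ/dP$. The function $\mathrm{kl}$ is jointly convex, because $a\log(a/b)=\sup_{t>0}(a+a\log t-bt)$ is a supremum of linear functions of $a,b\ge0$. Jensen's inequality, first for $\mathrm{kl}$ and then for $\log$, gives

$$
m\,\mathrm{kl}\big(\hat L(Q),L(Q)\big)-\mathrm{KL}(Q,P)
\le\mathbb E_Q\log\frac{e^\Delta}{\rho}
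\le\log\mathbb E_Q\frac{e^\Delta}{\rho}
\le\log\mathbb E_Pe^\Delta
\le\log\frac{2\sqrt m}\delta .
$$

The claim follows from the definition of $\mathrm{kl}^{-1}$. ∎

***Proof of Theorem 3.2.*** Write $F=F^{\mathrm{erf}}_{U,v}$ and assume $\kappa<\infty$. A *unit* is a triple $(k,s,w)\in[K]\times\{\pm1\}\times\mathbb R^d$, with output $s\operatorname{sign}(w\cdot x)$. For a $T$-tuple $z$ of units, let $f_z$ be the sum of their outputs. Define two laws for a unit:

- under $P$, draw $k\sim p$, a fair sign $s$, and $w\sim N(u_k^0,\frac12\beta^{-2}I)$;
- under $Q$, draw $k\sim q$, set $s=\operatorname{sign}v_k$, and draw $w\sim N(u_k,\frac12\beta^{-2}I)$.

Neither $P$ nor the family $(f_z)$ depends on $U$ or $v$.

*The likelihood ratio.* Dividing the two densities gives, $Q$-almost surely,

$$
\log\frac{dQ}{dP}=\log\frac{2q_k}{p_k}+\beta^2\left(\|w-u_k^0\|_2^2-\|w-u_k\|_2^2\right).
$$

Given $k$, the bracket is affine in $w$, so its mean is its value at $w=u_k$, namely $\|u_k-u_k^0\|_2^2$. The log-ratio therefore has mean $\kappa$. Adding over $T$ independent units gives $\mathrm{KL}(Q^{\otimes T},P^{\otimes T})=T\kappa$.

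*The count.* Fix $(x,y)$. Under $Q$ and given $k$, the variable $w\cdot x$ is normal with mean $u_k\cdot x$ and variance $\|x\|_2^2/(2\beta^2)$. A unit therefore outputs $y$ with probability

$$
\theta=\sum_{k=1}^K\frac{q_k}2\left(1+y\operatorname{sign}(v_k)\operatorname{erf}\Big(\beta\frac{u_k\cdot x}{\|x\|_2}\Big)\right)=\frac12\left(1+\frac{yF(x)}{\|v\|_1}\right),
$$

and outputs $-y$ with probability $1-\theta$. The number $C$ of correct units is Binomial$(T,\theta)$, and $yf_z(x)=2C-T$ almost surely. So the mean loss of $f_z$ at $(x,y)$ is

$$
\mathbb P(C\le T/2)=\operatorname{Bin}(T/2;T,\theta).
$$

Averaging over $S$ gives the stated formula for $\hat L(Q^{\otimes T})$.

If $F$ errs at $(x,y)$, then $\theta\le\frac12$. In that case $\mathbb P(C=j)\ge\mathbb P(C=T-j)$ for every $j\le T/2$, and so $\mathbb P(C\le T/2)\ge\frac12$. Averaging over $\mathcal D$ gives $L(F)\le2L(Q^{\otimes T})$. Theorem 2.2 with prior $P^{\otimes T}$ now yields the bound for all $U$ and $v$ at once. ∎

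***Proof of Theorem 4.4.*** Index the randomised predictor by $W_2$ and the indices of its $K$ units, and take

$$
P=N(V^0,\sigma_V^2I)\otimes P^1\otimes\dots\otimes P^K,\qquad
Q=N(V,\sigma_V^2I)\otimes Q^1\otimes\dots\otimes Q^K.
$$

The log-likelihood ratio of $N(A,\sigma^2I)$ to $N(A^0,\sigma^2I)$ is affine. Evaluating it at $A$, as above, gives

$$
\mathrm{KL}\big(N(A,\sigma^2I),N(A^0,\sigma^2I)\big)=\frac{\|A-A^0\|_F^2}{2\sigma^2}.\tag{4}
$$

When $\kappa<\infty$, the log-likelihood ratios of the factors add, so $\mathrm{KL}(Q,P)=\kappa$. Theorem 2.2 and $(\star)$ give (1). ∎

***Proof of Theorem 4.1.*** In Theorem 4.4, take $h^k(x)=\operatorname{sign}(w\cdot x)$, with $w\sim N(u_k,\frac12\beta^{-2}I)$ under $Q^k$. Define $P^k$ by replacing $u_k$ with the row $u_k^0$ of $U^0$. The unit has mean $\operatorname{erf}(\beta u_k\cdot x/\|x\|_2)$, so (2) is $F^{\mathrm{erf}}_{U,V}$. By (4), $\mathrm{KL}(Q^k,P^k)=\beta^2\|u_k-u_k^0\|_2^2$. ∎

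***Proof of Theorem 4.3.*** In Theorem 4.4, take

$$
h^k(x)=\mathbf 1\{w\cdot x>0\}\,\frac{\beta\,w'\cdot x}{\|x\|_2},
$$

with $w\sim N(u_k,\beta^{-2}I)$ and $w'\sim N(u_k,\sigma_U^2I)$ independent under $Q^k$. Define $P^k$ by replacing $u_k$ with $u_k^0$. The unit has mean $t\,\Phi(t)$ at $t=\beta u_k\cdot x/\|x\|_2$, so (2) is $F^{\mathrm{GELU}}_{U,V}$. By (4),

$$
\mathrm{KL}(Q^k,P^k)=\tfrac12\left(\beta^2+\sigma_U^{-2}\right)\|u_k-u_k^0\|_2^2 .
$$

The resulting randomised predictor is the one in the statement multiplied by $\beta/\|x\|_2>0$, which changes no loss. ∎
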